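# A Short Proof of the Optimal Stepsize Property of the Dai–Yang Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a symmetric positive definite system $Ax=b$ with residuals $g_k=Ax_k-b$, Dai and Yang studied the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\|g_k\|_2/\|Ag_k\|_2 .$$

Let $\lambda_1<\lambda_n$ be the extreme eigenvalues of $A$, and suppose that $g_1$ has a nonzero component in both of their eigenspaces. Their theorem says that $\alpha_k\to 2/(\lambda_1+\lambda_n)$, and that the sum and the difference of consecutive normalized residuals approach eigenvectors for $\lambda_1$ and $\lambda_n$. We derive the whole theorem from one telescoping inequality. The proof uses no moment determinants, no cluster points and no argument by contradiction. It also bounds the sum of the squared errors of the reciprocal stepsizes.

**Key words:** gradient method, Dai–Yang stepsize, optimal stepsize, Lyapunov function.

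**Mathematics Subject classification:** 65F10, 65F15.

## 1. Introduction

Let $A\in R^{n\times n}$ be symmetric positive definite (SPD) and let $b\in R^n$. A gradient method for the system

$$Ax=b \tag{1.1}$$

starts at a point $x_1$ and moves against the residual $g_k=Ax_k-b$:

$$x_{k+1}=x_k-\alpha_kg_k,\qquad\text{so that}\qquad g_{k+1}=(I-\alpha_kA)g_k. \tag{1.2}$$

Write $\lambda_1$ and $\lambda_n$ for the smallest and the largest eigenvalue of $A$. The norm $\|I-\alpha A\|_2$ is least at the *optimal stepsize* $\alpha=2/(\lambda_1+\lambda_n)$. Dai and Yang [3] proved that the computable stepsize

$$\alpha_k=\frac{\|g_k\|_2}{\|Ag_k\|_2} \tag{1.3}$$

converges to this value if $g_1$ has a nonzero component in both extreme eigenspaces. They also showed how the residuals then yield the two extreme eigenvectors.

Their proof adapts Akaike's analysis [1] of steepest descent and rests on four lemmas:

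1. A Hankel matrix of moments is positive semidefinite.
2. A certain function of the normalized residual never decreases, and its cases of equality can be listed.
3. The squared normalized components converge, because they have finitely many cluster points and cannot keep moving between them.
4. The two surviving components are the extreme ones.

This is the only proof of the theorem that we know. The result is quoted and applied in [6, 9]. For steepest descent and related methods there are further analyses in [4, 5, 7]. In particular, Faber, Liesen and Tichý [4] obtain monotonicity from the Cauchy–Schwarz inequality, but they still go on to study the set of limit vectors.

We use a different monotone quantity:

$$\frac{g_k^t\left(A+\frac{\lambda_1+\lambda_n}{2}I\right)g_k}{|u_1^tg_k|\,|u_n^tg_k|}, \tag{1.4}$$

where $u_1$ and $u_n$ are unit eigenvectors for $\lambda_1$ and $\lambda_n$. Its decrease in one step bounds both the error in the stepsize and the weight of the interior eigenvalues. Since it stays positive, both must tend to zero. No limit set has to be examined, and nothing like the third and fourth lemmas is needed.

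Products of the two extreme components have been used before. Yang and Yuan [8] take weighted geometric means of them as Lyapunov functions for the Barzilai–Borwein method. The preprint [10], on computing both extremal eigenvectors, works with the one-step decrease of a Kullback–Leibler divergence. For a target supported on the two extreme eigenvalues, such a divergence is, up to a constant, minus the logarithm of a weighted product of the normalized extreme components. We know [10] only from an excerpt, and we claim no priority for this general idea. Our computation is also a weighted form of the one behind the variance bound of Bhatia and Davis [2]. What we add is the numerator in (1.4) and the identity which shows that it fits the stepsize (1.3).

Section 2 contains the complete proof, which relies on none of the works cited. Section 3 illustrates the key identity with a small example, and Section 4 explains where (1.4) comes from.

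## 2. Theoretical Analysis

If $\lambda_1=\lambda_n$, then $\alpha_1$ is already optimal and $g_2=0$. So, as in [3], we take $\lambda_1<\lambda_n$. Multiple eigenvalues are allowed. The following is Theorem 2.1 of [3], with the limit vectors written out.

**Theorem 2.1** *Let $A$ be SPD with $\lambda_1<\lambda_n$. Suppose that the orthogonal projections of $g_1$ onto the eigenspaces of $\lambda_1$ and $\lambda_n$ are nonzero, and let $u_1$ and $u_n$ be these projections scaled to unit length. Then the method (1.2)–(1.3) is defined for all $k$, and*

$$\lim_{k\to\infty}\alpha_k=\frac{2}{\lambda_1+\lambda_n}. \tag{2.1}$$

*Moreover,*

$$\frac{g_k}{\|g_k\|_2}+\frac{g_{k+1}}{\|g_{k+1}\|_2}\to2\sqrt{c_1}\,u_1,\qquad (-1)^{k-1}\left(\frac{g_k}{\|g_k\|_2}-\frac{g_{k+1}}{\|g_{k+1}\|_2}\right)\to2\sqrt{c_n}\,u_n, \tag{2.2}$$

*where*

$$c_1=\frac{\lambda_1+3\lambda_n}{4(\lambda_1+\lambda_n)},\qquad c_n=\frac{3\lambda_1+\lambda_n}{4(\lambda_1+\lambda_n)}.$$

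The proof needs some notation and one lemma. Complete $u_1,u_n$ to an orthonormal basis $u_1,\dots,u_n$ with $Au_i=\lambda_iu_i$, and put

$$d_k^{(i)}=u_i^tg_k,\qquad p_k^{(i)}=\frac{(d_k^{(i)})^2}{\|g_k\|_2^2},\qquad \gamma_k=\frac1{\alpha_k}.$$

Then $\sum_ip_k^{(i)}=1$, and (1.2) and (1.3) become

$$\gamma_kd_{k+1}^{(i)}=(\gamma_k-\lambda_i)\,d_k^{(i)}, \tag{2.3}$$

$$\sum_i(\lambda_i^2-\gamma_k^2)\,(d_k^{(i)})^2=0. \tag{2.4}$$

If $d_k^{(1)}$ and $d_k^{(n)}$ are nonzero, (2.4) gives $\lambda_1<\gamma_k<\lambda_n$. By (2.3), the next step then keeps the sign of the first component and reverses that of the last. By induction, the method never stops, and

$$\lambda_1<\gamma_k<\lambda_n,\qquad d_k^{(1)}>0,\qquad(-1)^{k-1}d_k^{(n)}>0\qquad\text{for all }k. \tag{2.5}$$

Now set

$$\mu=\frac{\lambda_1+\lambda_n}{2},\qquad q(t)=(t-\lambda_1)(\lambda_n-t)=\Big(\frac{\lambda_n-\lambda_1}{2}\Big)^2-(t-\mu)^2,$$

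so that $0\le q\le\mu^2$ on $[\lambda_1,\lambda_n]$. The quantity (1.4) is $\Phi_k=N_k/D_k>0$, where

$$N_k=\sum_i(\lambda_i+\mu)(d_k^{(i)})^2,\qquad D_k=|d_k^{(1)}d_k^{(n)}|.$$

**Lemma 2.2** *Under the assumptions of Theorem 2.1, for every $k\ge1$,*

$$\Phi_k-\Phi_{k+1}\ \ge\ \frac{2}{\lambda_n}\Big[(\gamma_k-\mu)^2+\sum_iq(\lambda_i)\,p_k^{(i)}\Big]. \tag{2.6}$$

**Proof** Write $\gamma=\gamma_k$. For all real $t$,

$$q(\gamma)-q(t)-(t-\gamma)^2=2(\gamma-\mu)(t-\gamma). \tag{2.7}$$

Multiply by $t+\mu$ and use $2\gamma(t+\mu)=(\gamma-\mu)(t-\gamma)+(\gamma+\mu)(t+\gamma)$ on the right:

$$(t+\mu)\big[q(\gamma)-q(t)-(t-\gamma)^2\big]=\frac{(\gamma-\mu)^2}{\gamma}(t-\gamma)^2+\frac{\gamma^2-\mu^2}{\gamma}(t^2-\gamma^2).$$

Take $t=\lambda_i$, multiply by $(d_k^{(i)})^2$ and sum over $i$. The last term drops out by (2.4), and $(\lambda_i-\gamma)^2(d_k^{(i)})^2=\gamma^2(d_{k+1}^{(i)})^2$ by (2.3). Hence

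$$q(\gamma)N_k-\gamma^2N_{k+1}=\gamma(\gamma-\mu)^2\|g_{k+1}\|_2^2+\sum_i(\lambda_i+\mu)\,q(\lambda_i)(d_k^{(i)})^2.$$

By (2.3) and (2.5) we also have $q(\gamma)D_k=\gamma^2D_{k+1}>0$. Division by this number gives

$$\Phi_k-\Phi_{k+1}=\frac{\|g_{k+1}\|_2^2}{D_{k+1}}\cdot\frac{(\gamma-\mu)^2}{\gamma}+\frac{\|g_k\|_2^2}{D_k}\sum_i\frac{\lambda_i+\mu}{q(\gamma)}\,q(\lambda_i)\,p_k^{(i)}. \tag{2.8}$$

Finally, $\|g_j\|_2^2\ge2D_j$ for every $j$, while $1/\gamma\ge1/\lambda_n$ and $(\lambda_i+\mu)/q(\gamma)\ge\mu/\mu^2\ge1/\lambda_n$. Since $q(\lambda_i)\ge0$, (2.6) follows. □

**Proof of Theorem 2.1.** Add up (2.6) over $k$. As $\Phi_k>0$, we obtain

$$\sum_{k=1}^\infty\Big[(\gamma_k-\mu)^2+\sum_iq(\lambda_i)\,p_k^{(i)}\Big]\le\frac{\lambda_n}{2}\,\Phi_1. \tag{2.9}$$

All the terms are nonnegative, so $\gamma_k\to\mu$. This is (2.1).

Let $1<i<n$. If $\lambda_1<\lambda_i<\lambda_n$, then $q(\lambda_i)>0$, and (2.9) gives $p_k^{(i)}\to0$. If $\lambda_i$ equals $\lambda_1$ or $\lambda_n$, then $d_1^{(i)}=0$ by the choice of $u_1$ and $u_n$, and (2.3) gives $p_k^{(i)}=0$ for all $k$. Therefore, by (2.4),

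$$\lambda_n^2-\gamma_k^2=\sum_i(\lambda_n^2-\lambda_i^2)\,p_k^{(i)}=(\lambda_n^2-\lambda_1^2)\,p_k^{(1)}+o(1).$$

Thus $p_k^{(1)}\to(\lambda_n^2-\mu^2)/(\lambda_n^2-\lambda_1^2)=c_1$ and $p_k^{(n)}\to1-c_1=c_n$. With the signs in (2.5), this means that

$$\frac{g_k}{\|g_k\|_2}=\sqrt{c_1}\,u_1+(-1)^{k-1}\sqrt{c_n}\,u_n+o(1).$$

Adding and subtracting this relation for $k$ and $k+1$ gives (2.2). □

The consequences drawn in [3] follow at once. The Rayleigh quotients of the two vectors in (2.2) tend to $\lambda_1$ and $\lambda_n$. Also,

$$\frac{\|g_{k+1}\|_2^2}{\|g_k\|_2^2}=\sum_i(1-\alpha_k\lambda_i)^2p_k^{(i)}\to\Big(\frac{\lambda_n-\lambda_1}{\lambda_n+\lambda_1}\Big)^2,$$

so $x_k$ converges linearly to the solution of (1.1).

**Remark** The bound (2.9) gives quantitative information that the cluster point argument does not. Under the assumptions of Theorem 2.1, for each $\epsilon>0$ at most $\lambda_n\Phi_1/(2\epsilon^2)$ indices $k$ satisfy $|\alpha_k^{-1}-\mu|\ge\epsilon$. Neither the dimension nor the gaps between neighbouring eigenvalues appear in this bound.

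## 3. A numerical example

The identity (2.8) can be tried by hand. Take $A=\mathrm{diag}(1,5,7)$ and $g_1=(1,1,1)^t$. Then $\mu=4$, $\gamma_1=5$, $q(\gamma_1)=8$ and $g_2=(\frac45,0,-\frac25)^t$, so

$$\Phi_1=25,\qquad\Phi_2=\frac{124/25}{8/25}=\frac{31}{2}.$$

The two terms on the right of (2.8) are $\frac12$ and $9$, and their sum is $\Phi_1-\Phi_2$.

The same matrix shows that the weights $\lambda_i+\mu$ cannot be dropped. Starting from $g_1=(1,0,1)^t$ we get the same $\gamma_1$ and $g_2$. The unweighted quotient $\|g_k\|_2^2/D_k$ rises from $2$ to $\frac52$, whereas $\Phi_k$ falls from $16$ to $\frac{31}{2}$.

## 4. Some discussions

The origin of $\Phi_k$ is easiest to see for steepest descent, where (2.4) is replaced by $\sum_i(\lambda_i-\gamma_k)(d_k^{(i)})^2=0$. Summing (2.7) against $(d_k^{(i)})^2$, with no further weight, then gives

$$q(\gamma_k)\|g_k\|_2^2-\gamma_k^2\|g_{k+1}\|_2^2=\sum_iq(\lambda_i)(d_k^{(i)})^2\ge0. \tag{4.1}$$

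This is the Bhatia–Davis inequality [2]: a distribution on $[\lambda_1,\lambda_n]$ with mean $\gamma$ has variance at most $q(\gamma)$. After division by $q(\gamma_k)D_k=\gamma_k^2D_{k+1}$, it shows that $\|g_k\|_2^2/D_k$ does not increase along steepest descent.

For the stepsize (1.3) this monotonicity fails, as Section 3 shows. The Kullback–Leibler divergence $c_1\log(c_1/p_k^{(1)})+c_n\log(c_n/p_k^{(n)})$ is not monotone either. Indeed, let $n=2$ and let $p_1^{(n)}=\epsilon$ be small. Then $\gamma_1-\lambda_1$, and hence $p_2^{(1)}$, are of exact order $\epsilon$. The divergence thus passes from $c_n\log(1/\epsilon)+O(1)$ to $c_1\log(1/\epsilon)+O(1)$, and $c_1>c_n$.

The remedy is suggested by factoring (2.4):

$$\sum_i(\lambda_i+\gamma_k)(\lambda_i-\gamma_k)(d_k^{(i)})^2=0.$$

This is the steepest descent condition in the inner product defined by $A+\gamma_kI$. That inner product changes with $k$, so we fix it at its expected limit $A+\mu I$. The error made in doing so is the first term on the right of (2.8). It has the favourable sign, and it is exactly the term that forces $\alpha_k$ to the optimal stepsize.

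## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math. Tokyo 11 (1959) 1-16.

[2] R. Bhatia and C. Davis, *A better bound on the variance*, Amer. Math. Monthly 107 (2000) 353-357.

[3] Y. H. Dai and X. Q. Yang, *A new gradient method with an optimal stepsize property*, Comput. Optim. Appl. 33 (2006) 73-88.

[4] V. Faber, J. Liesen, and P. Tichý, *On the Forsythe conjecture*, BIT Numer. Math. 63 (2023); arXiv:2209.14579.

[5] G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math. 11 (1968) 57-76.

[6] Y. Huang, Y. H. Dai, X. W. Liu, and H. Zhang, *Gradient methods exploiting spectral properties*, arXiv:1905.03870, 2019.

[7] L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky, *Asymptotic behaviour of a family of gradient algorithms in $R^d$ and Hilbert spaces*, Math. Program. 107 (2006) 409-438.

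[8] S. Yang and Y. Yuan, *Lyapunov functions and R-linear convergence for quadratic Barzilai-Borwein dynamics*, arXiv:2609.12084, 2026.

[9] Q. Zou and F. Magoulès, *Fast gradient methods with alignment for symmetric linear systems without using Cauchy step*, arXiv:1909.01479, 2019.

[10] *Parameter-free Riemannian gradient methods for computing both extremal eigenvectors*, arXiv:2612.34026, 2026.
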